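# Ensemble Minimax Shrinkage for Every Norm and Every Studentized Symmetric Convex Confidence Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of $p\ge3$ normal means with arbitrary unequal variances, averaging the risk over a $N(0,\tau^2I)$ prior with $\tau^2$ unknown. For known variances, one explicit ridge-type estimator with the James–Stein constant $p-2$ improves on the usual estimator in every norm. When the variances share an unknown factor with an independent chi-squared estimate, one explicit estimator is ensemble minimax under every symmetric bowl-shaped loss of the studentized error. Recentering any studentized symmetric convex confidence set at this estimator strictly raises its ensemble coverage, at every level and every $\tau^2>0$. No such universal improvement exists for known variances, or for $p\le2$ with at least three error degrees of freedom. For unbalanced normal one-way random effects models with at least four groups, we give a predictor at which recentering never lowers coverage.

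*Keywords and phrases:* Shrinkage, Empirical Bayes, Ensemble Minimax, Universal Domination, Simultaneous Confidence Sets, Random Effects Models.

## 1. Introduction

Let $X\sim N(\theta,\Sigma)$, where $\theta\in\mathbb R^p$ and $\Sigma=\mathrm{diag}\{\sigma_1^2,\dots,\sigma_p^2\}$ is positive definite. James and Stein (1961) show that shrinkage improves on $X$ under total squared error when the variances are equal and $p\ge3$. The improvement depends on the loss. Brown (1975) studies how far it survives when the coordinate weights are uncertain. It cannot survive for all weights, since each $X_i$ is admissible for $\theta_i$.

Efron and Morris (1973) evaluate estimators by averaging the risk over $\theta\sim N(0,\tau^2I)$. Brown, Nie and Xie (2011) call an estimator ensemble minimax if it is minimax over $\tau^2$ for this averaged risk. Their results cover the estimator

$$\delta_i(X)=\Big(1-\frac{C\sigma_i^2}{C\sigma_i^2+\|X\|^2}\Big)X_i \tag{1.1}$$

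for $0<C\le2(p-2)$ and any $\Sigma$. Their Corollary 3.1 adds that it improves the mean squared error of every linear combination of the means. Thus the ensemble viewpoint removes the dependence on weights. Morris and Lysy (2012) and Maruyama, Brown and George (2022) give further ensemble minimaxity results for quadratic loss.

We ask whether the ensemble viewpoint removes the dependence on the loss altogether. A user of (1.1) may care about the largest error, or about the coverage of simultaneous intervals for all pairwise differences. Mean squared errors settle neither question.

Earlier results on other losses fix the geometry in advance. Brown (1966) treats general losses with estimators whose constants depend on the loss. Brandwein and Strawderman (1980) treat concave functions of squared Euclidean error. Hwang (1985) introduces universal domination, meaning improvement for all increasing functions of one Euclidean distance, and obtains it for multivariate $t$ errors. Brown and Hwang (1989) show that it is impossible for normal errors with $\Sigma=I$ and possible for some other $\Sigma$. Hwang and Casella (1982) improve the usual confidence ball by recentering. He (1992) improves the ensemble coverage of a coordinate interval in the same way, for equal known variances. Casella and Hwang (2012) survey this work and note that exact results for unknown variance are scarce.

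Our main result is Theorem 4.1. Suppose that $p\ge3$ and $\sigma_i^2=\sigma^2\gamma_i$ with known $\gamma_i$, and that $M\sim\sigma^2\chi^2_m/m$ is an independent estimate of $\sigma^2$. Then a version of (1.1), with a constant depending only on $p$ and $m$, satisfies

$$P\big(\delta-\theta\in\sqrt M\,K\big)\ \ge\ P\big(X-\theta\in\sqrt M\,K\big) \tag{1.2}$$

for every symmetric convex set $K$ and all $\gamma_i,\sigma^2,\tau^2>0$. The probability includes the normal prior, as in the empirical Bayes coverage of Morris (1983). In the terminology of Sherman (1955), the studentized error of $\delta$ is more peaked than that of $X$. The two-sided $t$, Bonferroni, Scheffé, Tukey–Kramer and Dunnett procedures can therefore all be recentered at one estimator, with their usual critical values.

With equal variances both errors are spherically symmetric, and (1.2) reduces to a statement about balls. With unequal variances there is no such reduction. We instead write the coverage gain as an integral of second derivatives of log-concave functions, and control these uniformly in $K$. We do not claim that the resulting constants are the largest possible.

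Section 2 gives the definitions. Section 3 develops the general theory and treats known variances. Section 4 proves (1.2). Section 5 treats shrinkage towards a fitted mean and the random effects model.

## 2. Ensemble Minimaxity for Bowl-Shaped Losses

A *symmetric body* is a closed convex set $K=-K$ with nonempty interior. It may be unbounded. A loss $L\ge0$ is *bowl-shaped* if its sublevel sets are closed, convex and symmetric about the origin.

Until Section 5, all probabilities and expectations include the prior $\theta\sim N(0,\tau^2I)$, $0<\tau^2<\infty$. The ensemble risk is $EL(\delta-\theta)$ for known variances and $EL((\delta-\theta)/\sqrt M)$ when $\sigma^2$ is estimated. An estimator is *ensemble minimax* if it minimizes the supremum of this risk over the unknown parameters.

We use three standard facts.

- **Anderson (1955).** If $f\ge0$ is even and integrable with convex upper level sets, and $K$ is symmetric and convex, then $y\mapsto\int_Kf(x+y)\,dx$ is maximal at $y=0$.
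- **Prékopa (1973).** Marginals of log-concave functions are log-concave.
- **The covariance inequality.** Two nonincreasing functions of one real random variable have nonnegative covariance.

**Lemma 2.1.** *The estimator $X$ has constant risk and is ensemble minimax for every bowl-shaped loss.*

**Proof.** Fix $\tau^2$ and $\Sigma$. The posterior of $\theta$ is normal with covariance $\Omega=(\Sigma^{-1}+\tau^{-2}I)^{-1}$. By Anderson's theorem every estimator has risk at least $EL(\Omega^{1/2}W)$, where $W\sim N(0,I)$. As $\tau\to\infty$ we have $\Omega\to\Sigma$. Since $L$ is lower semicontinuous, Fatou's lemma bounds the supremum risk below by $EL(X-\theta)$. The studentized case is identical, with $W/\sqrt M$ in place of $W$. □

Integrating over sublevel sets, we see that (1.2) implies ensemble minimaxity for all bowl-shaped losses at once.

## 3. Main Results for Known Variances

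We allow an optional cap $\beta\in(0,1]$ on the fraction by which a coordinate is shrunk:

$$\delta_i=\frac{X_i}{1+\hat k\sigma_i^2},\qquad \hat k=\min\Big\{\frac C{\|X\|^2},\,k_0\Big\},\qquad k_0=\frac{\beta}{(1-\beta)\max_j\sigma_j^2}. \tag{3.1}$$

The choice $\beta=1$ means $k_0=\infty$ and gives (1.1). We assume $p\ge3$ unless otherwise stated, and put

$$\rho=\max_{0\le t\le\beta}4t(1-t),\qquad n=p+2,\qquad b=\frac{p-2}2 .$$

Thus $\rho=1$ whenever $\beta\ge1/2$.

### 3.1. General Theory

Put $d_i=\sigma_i^2/\tau^2$ and $v_i=1+d_i$. We can write $X_i=\tau\sqrt{v_i}\,Z_i$ and $\theta_i=X_i/v_i-\sigma_iW_i/\sqrt{v_i}$, with all $Z_i,W_i$ independent and standard normal. Define

$$Q(z)=\sum_{j=1}^pv_jz_j^2,\qquad r_0=\frac1{k_0\tau^2},\qquad \hat r=\frac1{\hat k\tau^2}=\max\Big\{\frac{Q(Z)}C,\,r_0\Big\}.$$

Direct substitution gives

$$\Omega^{-1/2}(\delta-\theta)=A_{\hat r}Z+W,\qquad A_r=\mathrm{diag}\{a_i(r)\},\qquad a_i(r)=\frac{\sqrt{d_i}\,(r-1)}{r+d_i}. \tag{3.2}$$

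Here $r=\infty$ corresponds to $X$, $r=1$ to the Bayes rule, and $r<1$ to overshrinkage.

For use in Section 5 we allow $s\ge0$ additional independent error coordinates that are not shrunk. So $W$ is standard normal in $\mathbb R^{p+s}$, and $A_rZ$ is padded with $s$ zeros. For a symmetric body $K\subset\mathbb R^{p+s}$, the coverage gain is

$$\Delta(K,C)=P(A_{\hat r}Z+W\in K)-P(A_\infty Z+W\in K).$$

Let $\phi$ denote the standard normal density in the dimension of its argument. For a Schwartz function $f$ on $\mathbb R^{p+s}$ and $i\le p$, set

$$H_i(f,K)=-\int_K\partial_i^2f(x)\,dx,\qquad h_i(K)=H_i(\phi,K)=E\big[(1-W_i^2)1_{\{W\in K\}}\big].$$

Anderson's theorem implies that

$$H_i(f,K)\ge0\quad\text{if $f$ is even and log-concave.} \tag{3.3}$$

In particular $0\le h_i(K)\le E[W_i^21_{\{W\notin K\}}]\le1$.

Moreover, $h_i(K)>0$ unless $K$ contains the $i$th coordinate axis. Indeed, $P(W\in K\mid W_i=t)$ is even, log-concave and positive at $t=0$. If $K$ does not contain the axis, it lies in a slab not parallel to that axis, so this probability tends to zero as $|t|\to\infty$. Its covariance with $1-W_i^2$ is then positive.

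Finally, define

$$g_{i,r}(z)=\phi(z)\big(1-e^{-(Cr-Q(z))/(2v_i)}\big)_+,\qquad f_{i,r}(x)=\int g_{i,r}(z)\,\phi(x-A_rz)\,dz .$$

The ratio $g_{i,r}/\phi$ is concave on the ellipsoid that supports it. Hence $f_{i,r}$ is even and, by Prékopa's theorem, log-concave.

Our first lemma combines the integral expression of a risk difference due to Kubokawa (1994) with an integration by parts.

**Lemma 3.1.** *For every symmetric body $K$,*

$$\Delta(K,C)=\sum_{i=1}^p\int_{r_0}^\infty\frac{d_iv_i(r-1)}{(r+d_i)^3}\,H_i(f_{i,r},K)\,dr .$$

**Proof.** The function $\Psi(y)=\int_K\phi(x-y)\,dx$ has bounded derivatives, and $a_i'(r)=\sqrt{d_i}\,v_i/(r+d_i)^2$ is integrable. Integrating the derivative of $\Psi(A_rZ)$ from $\hat r$ to $\infty$ gives

$$\Delta(K,C)=-\sum_i\int_{r_0}^\infty a_i'(r)\,E\big[1_{\{Q(Z)\le Cr\}}Z_i\,(\partial_i\Psi)(A_rZ)\big]\,dr .$$

The function $g_{i,r}$ is Lipschitz with compact support, and $\partial_ig_{i,r}=-z_i\phi(z)1_{\{Q(z)<Cr\}}$ almost everywhere. The expectation therefore equals

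$$a_i(r)\int g_{i,r}(z)\,(\partial_i^2\Psi)(A_rz)\,dz=-a_i(r)H_i(f_{i,r},K).$$

Substituting $a_i$ and $a_i'$ completes the proof. □

By (3.3), only the range $r<1$ can contribute negatively. The next lemma lets us compare the two ranges without knowing $K$. It is related to the variational formula of Ball, Barthe and Naor (2003), but has a direct proof.

**Lemma 3.2.** *Let $\lambda>1$, and let $0<f_1\le f_2$ be even Schwartz functions with $-\nabla^2\log f_1\preceq I$ and $-\nabla^2\log f_2\succeq\lambda^{-1}I$. Then $H_i(f_1,K)\le\lambda H_i(f_2,K)$.*

**Proof.** Put $u=\lambda f_2-f_1>0$ and $w=\nabla\log(f_2/f_1)$. Then

$$\nabla^2\log u=\frac{\lambda f_2\nabla^2\log f_2-f_1\nabla^2\log f_1}u-\frac{\lambda f_1f_2}{u^2}ww^T\preceq\frac{f_1-f_2}u\,I\preceq0 .$$

Now apply (3.3) to $u$. □

A change of variables, and Lemma 3.2 with $f_1=\phi$, give for $\lambda>1$

$$\lambda H_i\big(\phi(\cdot/\sqrt\lambda),K\big)=\lambda^{(p+s)/2}h_i(K/\sqrt\lambda)\ \ge\ h_i(K). \tag{3.4}$$

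For a fixed $i$, extend $Z$ to a standard normal vector in $\mathbb R^n$ and set $v_{p+1}=v_{p+2}=v_i$. Let $F_i$ be the distribution function of $Q_i=\sum_{j=1}^nv_jZ_j^2$. Since $Z_{p+1}^2+Z_{p+2}^2$ is exponential, $g_{i,r}$ is the subprobability density of $(Z_1,\dots,Z_p)$ on the event $\{Q_i\le Cr\}$. Put

$$\pi_i(r,C)=E\Big[1_{\{Q_i\le Cr\}}\exp\Big(-\tfrac12\sum_{j\le p}a_j(r)^2Z_j^2\Big)\Big].$$

In polar coordinates,

$$F_i'(t)=t^{n/2-1}\chi(t),\qquad \chi(t)\propto\int_{S^{n-1}}e^{-t\sum_jw_j^2/(2v_j)}\,dw,\qquad -\tfrac12\chi\le\chi'\le0, \tag{3.5}$$

where the last bounds use $v_j\ge1$. Since $F_i(t)=t^{n/2}\int_0^1u^{n/2-1}\chi(tu)\,du$, it follows that

$$\frac n{2t}-\frac12\le\frac{F_i'(t)}{F_i(t)}\le\frac n{2t}. \tag{3.6}$$

The two quantities that we shall compare are

$$\mathcal G_i(C)=\int_1^\infty\frac{r-1}{r^3}\,\frac{4r}{(1+r)^2}\,\pi_i(r,C)\,dr,\qquad \mathcal B_i(C)=\int_0^1\frac{1-r}{r^3}\,e^{b(1-r)^2/4}F_i(Cr)\,dr .$$

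**Theorem 3.1.** *If $r_0\ge1$, then $\Delta(K,C)\ge0$, strictly if some $h_i(K)>0$. If $r_0<1$, then*

$$\Delta(K,C)\ge\sum_{i=1}^p\frac{d_i}{v_i^2}\Big[h_i(K)\,\mathcal G_i(C)-\int_0^1\frac{1-r}{r^3}F_i(Cr)\,\lambda^{(p+s)/2}h_i(K/\sqrt\lambda)\,dr\Big], \tag{3.7}$$

*where $\lambda=1+\rho C(1-r)^2/(4n)$.*

**Proof.** Write $f=f_{i,r}$. By symmetry,

$$f(x)=\phi(x)\int g_{i,r}(z)\,e^{-\|A_rz\|^2/2}\cosh(x^TA_rz)\,dz. \tag{3.8}$$

First let $r>1$, and put $\lambda_1=(1+r)^2/(4r)$. By (3.8), $f\ge\pi_i(r,C)\phi$. Since $1+a_j(r)^2\le\lambda_1$ for all $j$, the Cauchy–Schwarz inequality shows that the quadratic form

$$\|z\|^2+\|x-A_rz\|^2-\|x\|^2/\lambda_1$$

is nonnegative. By Prékopa's theorem, $f(x)e^{\|x\|^2/(2\lambda_1)}$ is therefore log-concave. Lemma 3.2 gives

$$H_i(f,K)\ge\frac{4r}{(1+r)^2}\,\pi_i(r,C)\,h_i(K). \tag{3.9}$$

With Lemma 3.1, this proves the first assertion.

Now let $r_0<r<1$, and put $t=Cr$ and $\alpha=(n/t-1)_+$. By (3.6), $F_i(t-T)\le F_i(t)e^{-\alpha T/2}$ for $T\ge0$. For $u\in\mathbb R^n$, the variable $(Z_j+u_j)^2$ has the law of $Z_j^2+\chi^2_{2N_j}$, with independent summands and $N_j$ Poisson with mean $u_j^2/2$. Let $T$ be the sum of these added chi-squared variables. Since $v_j\ge1$,

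$$E\big[e^{u^TZ}1_{\{Q_i\le t\}}\big]\le e^{\|u\|^2/2}EF_i(t-T)\le F_i(t)\,e^{\|u\|^2/(2(1+\alpha))}\le F_i(t)\,e^{t\|u\|^2/(2n)}. \tag{3.10}$$

For $r\ge r_0$ we have $d_j/(r+d_j)\le\beta$, and hence

$$\frac tn\,a_j(r)^2=\frac{C(1-r)^2}n\cdot\frac{d_j}{r+d_j}\cdot\frac r{r+d_j}\le\lambda-1 .$$

Insert the bound $\|x-y\|^2\ge2\lambda^{-1}x^T(x-y)-\lambda^{-2}\|x\|^2$, with $y=A_rz$, into the definition of $f$. Applying (3.10) gives

$$f(x)\le F_i(t)\,\phi(0)\exp\Big\{\Big(-\frac1\lambda+\frac1{2\lambda^2}+\frac{\lambda-1}{2\lambda^2}\Big)\|x\|^2\Big\}=F_i(t)\,\phi(x/\sqrt\lambda).$$

By (3.8), $f/\phi$ is log-convex, so $-\nabla^2\log f\preceq I$. Lemma 3.2 and (3.4) now yield

$$H_i(f,K)\le F_i(Cr)\,\lambda^{(p+s)/2}h_i(K/\sqrt\lambda). \tag{3.11}$$

Finally, $(r-1)/(r+d_i)^3\ge(r-1)/(rv_i)^3$ for every $r>0$. Use this in Lemma 3.1, as (3.3) permits. Then apply (3.9) and (3.11), and extend the negative integral down to $r=0$. □

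It remains to compare $\mathcal G_i$ and $\mathcal B_i$. We allow $C$ to be random, as it will be in Section 4.

**Lemma 3.3.** *Let $\nu$ be a nonzero measure on $(0,\infty)$ such that*

$$\int C^{n/2+1}d\nu(C)\le(p-2)\int C^{n/2}d\nu(C)<\infty. \tag{3.12}$$

*Then $\int\mathcal B_i\,d\nu<\int\mathcal G_i\,d\nu$. In particular $\mathcal B_i(C)<\mathcal G_i(C)$ for $0<C\le p-2$.*

**Proof.** Put $\bar F(r)=\int F_i(Cr)\,d\nu$ and $\bar\pi(r)=\int\pi_i(r,C)\,d\nu$, and scale $\nu$ so that $\bar F(1)=1$. Note that $n/2=b+2$. Let $\xi>0$ solve $2\xi^2+3\xi=b$.

*Step 1.* We show that

$$\bar F(r)\le\frac{r^{b+2}e^{b(1-r)}}{1+\xi(1-r)},\qquad 0<r\le1. \tag{3.13}$$

By (3.5), $\bar F'(r)=r^{b+1}\int C^{n/2}\chi(Cr)\,d\nu$. The derivative of the last integral is at least

$$-\tfrac12\int C^{n/2+1}\chi(Cr)\,d\nu\ \ge\ -b\int C^{n/2}\chi(Cr)\,d\nu,$$

by the covariance inequality and (3.12). Thus $\bar F'/f_0$ is nondecreasing, where $f_0(r)=r^{b+1}e^{-br}$.

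Put $D=1+\xi(1-r)\ge1$ and $\zeta=2+b(1-r)+\xi r/D$. Differentiation gives

$$\Big(\frac{rf_0}\zeta\Big)'=f_0\Big[1+\frac r{D\zeta^2}\Big(b-2\xi-\frac{\xi+\xi^2+\xi^2r}D\Big)\Big]\ge f_0 .$$

Therefore

$$\bar F(r)\le\frac{\bar F'(r)}{f_0(r)}\int_0^rf_0\le\frac{r\bar F'(r)}\zeta .$$

Since $\zeta/r$ is the logarithmic derivative of the right side of (3.13), integration from $r$ to $1$ proves (3.13).

*Step 2.* For $r>1$ put $y=1-1/r$ and $x=(r-1)^2/r$, so that $x+y=r-1$. We show that

$$\bar\pi(r)\ge r^{b+2}e^{-b(r-1)}e^{\xi y}S(x),\qquad S(x)=\sum_{j\ge0}\frac{(bx)^j}{(b+3)_j}, \tag{3.14}$$

where $(\cdot)_j$ is the rising factorial.

Under $E_0$, let $C$ have law proportional to $C^{n/2}d\nu$, and let $w$ be independent and uniform on the unit ball of $\mathbb R^n$. Put

$$T=\frac C2\sum_j\frac{w_j^2}{v_j},\qquad U=\frac C2\|w\|^2,$$

and let $E_1$ refer to this joint law tilted by $e^{-T}$. Substitute $z_j=\sqrt{Cr/v_j}\,w_j$ in the Gaussian integrals defining $F_i$ and $\pi_i$. Since $\frac12\sum_{j\le p}a_j(r)^2z_j^2\le x(U-T)$, we obtain

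$$\bar F(r)=r^{b+2}E_1e^{-(r-1)T}\quad(r>0),\qquad \bar\pi(r)\ge r^{b+2}E_1e^{-yT-xU}\quad(r>1).$$

Apply Jensen's inequality to the first formula, use (3.13), and let $r\uparrow1$. This gives $E_1T\le b-\xi$.

Given the direction of $w$, the variable $T$ is a positive multiple of $U$, and the $E_1$ law of $U$ is its $E_0$ law tilted by a decreasing function. Two conditional applications of the covariance inequality give

$$E_1e^{-yT-xU}\ge E_1e^{-yT}\cdot E_0e^{-xU}.$$

By Jensen's inequality and $E_0C\le2b$, the right side is at least $e^{-y(b-\xi)}E_0e^{-bx\|w\|^2}$. As $1-\|w\|^2$ is $\mathrm{Beta}(1,b+2)$, the last expectation equals $e^{-bx}S(x)$. This proves (3.14).

*Step 3.* Let $I_j=\int_1^\infty(r-1)^jr^{b-2}e^{-b(r-1)}dr$. The function $b(r-1)r^{b-1}e^{-b(r-1)}$ is a probability density on $(1,\infty)$, under which $y$ has mean $I_0$. Hence (3.14), Jensen's inequality and (3.13) give

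$$b\int\mathcal G_i\,d\nu\ \ge\ G:=e^{\xi I_0}\inf_{x\ge0}\frac{S(x)}{1+x/4},$$

$$b\int\mathcal B_i\,d\nu\ \le\ B:=\int_0^1bt(1-t)^{b-1}e^{bt}\,\frac{e^{bt^2/4}}{1+\xi t}\,dt .$$

We must show that $B<G$.

Suppose first that $p\ge4$. Then $b\ge1$, so $S(x)\ge1+x/4$ and $\eta:=1/(1+\xi)\le4/5$. Also $b\eta^2=(1-\eta)(2+\eta)$.

Integrating the derivatives of $r^{b-1}e^{-b(r-1)}$ and $(r-1)r^{b-1}e^{-b(r-1)}$ gives $I_0+bI_1=1$ and $I_0=bI_2$. Since $I_1^2\le I_0I_2$, we get $I_0\ge1/(1+\sqrt b)$. Thus

$$G\ge1+\frac\xi{1+\sqrt b}=1+\frac{1-\eta}{\eta+\sqrt{(1-\eta)(2+\eta)}}\ge1+0.6(1-\eta),$$

because the denominator is at most $3/\sqrt2-1/2<5/3$.

To bound $B$, let $Y\in(0,1)$ have survival function $e^{-\Lambda}$, where

$$\Lambda(t)=-b\log(1-t)-bt-\frac{bt^2}4=b\Big(\frac{t^2}4+\sum_{j\ge3}\frac{t^j}j\Big),\qquad \Lambda'(t)=\frac{bt(1+t)}{2(1-t)}.$$

Then

$$B=E\frac2{(1+Y)(1+\xi Y)}\le E\frac2{1+Y/\eta}.$$

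Use $2/(1+u)\le1+\frac12(-\log u)_+$ and $P(Y\le t)\le\Lambda(t)$ to obtain

$$B\le1+\frac12\int_0^\eta\frac{\Lambda(t)}t\,dt=1+\frac{b\eta^2}2\Big(\frac18+\sum_{j\ge3}\frac{\eta^{j-2}}{j^2}\Big).$$

Since $\sum_{j\ge4}j^{-2}<2/7$, the last bracket is at most $1/8+4/45+32/175<0.4$. Also $b\eta^2\le2.8(1-\eta)$. Hence $B\le1+0.56(1-\eta)<G$.

Now suppose that $p=3$. Then $b=1/2$ and $\xi=(\sqrt{13}-3)/4>0.1513$. The function $e^{t^2/8}/(1+\xi t)$ is convex and is at most $1$ at both ends of $[0,1]$. Since $B$ is its average under a probability density, $B\le1$.

The polynomial $1+x/7+x^2/63+x^3/693$ is convex on $[0,\infty)$ and lies below $S$. Its tangent at $x=2.1$ shows that

$$S(x)\ge0.903+0.228x\ge0.903(1+x/4).$$

Finally, $I_0=2-2e^{1/2}\int_1^\infty e^{-t^2/2}dt>0.688$. Therefore $G>0.903\,e^{0.104}>1\ge B$. □

### 3.2. Ensemble Minimaxity under Every Norm

**Theorem 3.2.** *Let $p\ge3$, $q>0$ and*

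$$0<C\le\min\Big\{p-2,\ \frac{p^2-4}{\rho\,(p+q)}\Big\}. \tag{3.15}$$

*Let $\|\cdot\|_*$ be any nonzero seminorm. Let $\varphi$ be any nonconstant, continuous, nondecreasing concave function on $[0,\infty)$ with $\varphi(0)=0$. Then, for all $\Sigma$ and $\tau^2>0$, the estimator (3.1) satisfies*

$$E\varphi(\|\delta-\theta\|_*^q)<E\varphi(\|X-\theta\|_*^q).$$

**Proof.** Take $s=0$, and let $K$ be the unit ball of the seminorm in the coordinates (3.2). The reduction in risk is $\int_0^\infty\varphi'(t)\Delta(t^{1/q}K,C)\,dt$. By Theorem 3.1 we may assume $r_0<1$.

Put $\bar h_i=\int_0^\infty\varphi'(t)h_i(t^{1/q}K)\,dt$. These numbers are finite by the bound following (3.3), and at least one is positive. Since $\varphi'$ is nonincreasing,

$$\int_0^\infty\varphi'(t)\,h_i\big(t^{1/q}K/\sqrt\lambda\big)\,dt=\lambda^{q/2}\int_0^\infty\varphi'(\lambda^{q/2}t)\,h_i(t^{1/q}K)\,dt\le\lambda^{q/2}\bar h_i .$$

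By (3.15),

$$\lambda^{(p+q)/2}\le e^{(\lambda-1)(p+q)/2}\le e^{b(1-r)^2/4}. \tag{3.16}$$

So (3.7) bounds the reduction in risk below by $\sum_id_iv_i^{-2}\bar h_i\,[\mathcal G_i(C)-\mathcal B_i(C)]$. This is positive by Lemma 3.3. □

**Corollary 3.1.** *For $p\ge3$ and any $\Sigma$, the estimator (1.1) with $C=p-2$ is ensemble minimax under $\|\delta-\theta\|_*^q$, simultaneously for all seminorms and all $0<q\le2$.*

**Proof.** Apply Theorem 3.2 with $\beta=1$ and $\varphi(t)=t$, and then Lemma 2.1. □

**Remark.** Examples are the largest absolute error, the sum of absolute errors, and the largest error in a pairwise difference.

### 3.3. Recentered Confidence Sets and a Limit to Improvement

With known variances, one estimator improves all symmetric convex confidence sets up to a given standardized radius.

**Theorem 3.3.** *Let $p\ge3$, $\beta<1$ and $\kappa>0$, and assume (3.15) with $q=\kappa^2/(1-\beta)$. Let $V$ be any $\ell\times p$ matrix of rank $\ell\ge1$, and let $K_0$ be any symmetric body contained in $\{y:y^T(V\Sigma V^T)^{-1}y\le\kappa^2\}$. Then, for all $\tau^2>0$, the estimator (3.1) satisfies*

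$$P\big(V(\delta-\theta)\in K_0\big)>P\big(V(X-\theta)\in K_0\big).$$

**Proof.** Again take $s=0$ and assume $r_0<1$. Then every $v_j<1/(1-\beta)$, so $\Omega\succeq(1-\beta)\Sigma$. In the coordinates (3.2) the set is therefore $K=K_1\times\mathcal E^\perp$, where $\mathcal E$ is an $\ell$-dimensional subspace and $K_1\subset\mathcal E$ lies in the ball of radius $\sqrt q$. If $u$ is the projection of the $i$th unit vector on $\mathcal E$, then $h_i(K)=-\int_{K_1}\partial_u^2\phi$.

For $\lambda>1$, the function

$$\psi(x)=e^{(\lambda-1)q/2}\phi(x)-\lambda\phi(x/\sqrt\lambda),\qquad x\in\mathcal E,$$

decreases in $\|x\|$ on the ball $\|x\|^2\le\lambda q$. Subtract its boundary value and set it to zero outside that ball. Anderson's theorem applies to the resulting function. Small translates of $K_1$ stay inside the ball, so $-\int_{K_1}\partial_u^2\psi\ge0$. That is,

$$\lambda^{\ell/2}h_i(K/\sqrt\lambda)\le e^{(\lambda-1)q/2}h_i(K).$$

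By (3.16), $\lambda^{p/2}h_i(K/\sqrt\lambda)\le e^{b(1-r)^2/4}h_i(K)$. Now apply (3.7) and Lemma 3.3. □

For example, $\beta=1/2$ and $C=(p^2-4)/(p+8)$ improve the usual 95% interval for every nonzero linear combination of the means.

Some restriction on $q$ and $\kappa$ is unavoidable, whatever estimator is used.

**Theorem 3.4.** *Let $p\ge1$ and let $\Sigma$ be known. If $\delta$ is ensemble minimax under $|\delta_i-\theta_i|^q$ for every $i$ and every even $q$, then $\delta=X$ almost everywhere. In particular, no other estimator has ensemble coverage at least that of $X$ for all symmetric bodies and all $\tau^2$.*

**Proof.** Put $g=\delta-X$ and $B_i=\sigma_i^2/(\sigma_i^2+\tau^2)$. Summing the moment inequalities gives $E\cosh(t(\delta_i-\theta_i))\le e^{t^2\sigma_i^2/2}$ for all $t$ and $\tau$. Given $X$, the error $\delta_i-\theta_i$ is normal with mean $g_i(X)+B_iX_i$ and variance $\sigma_i^2(1-B_i)$. Taking $t=\tau$, we obtain

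$$E\cosh\big(\tau(g_i(X)+B_iX_i)\big)\le e^{\tau^2\sigma_i^2B_i/2}\le e^{\sigma_i^4/2}.$$

Suppose that $|g_i|>\varepsilon$ on a bounded set of positive measure. For large $\tau$ the left side is then at least a positive constant times $\tau^{-p}e^{\varepsilon\tau/2}$, which is unbounded. Hence $g=0$ almost everywhere.

For the last assertion, the coverage inequalities for the slabs $\{|x_i|\le t\}$ imply all the moment inequalities. □

## 4. Universal Improvement in the Unknown Variance Case

The obstruction in Theorem 3.4 disappears when the error is studentized. Let $\Sigma=\sigma^2\Gamma$, where $\Gamma=\mathrm{diag}\{\gamma_1,\dots,\gamma_p\}$ is known. Let $M\sim\sigma^2\chi_m^2/m$ be independent of $(X,\theta)$. Define

$$\delta_i=\frac{X_i}{1+\hat k\gamma_i},\qquad \hat k=\min\Big\{\frac{c\,mM}{\|X\|^2},\ \frac\beta{(1-\beta)\max_j\gamma_j}\Big\}. \tag{4.1}$$

**Theorem 4.1.** *Let $p\ge3$, $m\ge1$ and*

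$$0<c\le\min\Big\{\frac{p-2}{m+2p+2},\ \frac{4(p^2-4)}{\rho\,(m+2p+4)^2}\Big\}. \tag{4.2}$$

*Then, for all $\gamma_i,\sigma^2,\tau^2>0$ and every symmetric body $K\ne\mathbb R^p$, the estimator (4.1) satisfies*

$$P\big(\delta-\theta\in\sqrt M\,K\big)>P\big(X-\theta\in\sqrt M\,K\big).$$

*Consequently it is ensemble minimax under every bowl-shaped loss of the studentized error.*

**Proof.** We allow $s$ additional coordinates and assume (4.2) with $m+s$ in place of $m$. We prove that the gain is nonnegative, and that it is positive if some $h_i(K)>0$. The theorem is the case $s=0$.

Let $R=mM/\sigma^2\sim\chi^2_m$. Given $R$, the estimator is (3.1) with $C=cR$, and $r_0$ does not depend on $R$. After a fixed linear transformation of $K$, the gain is $E\Delta(\sqrt R\,K,cR)$. By Theorem 3.1 we may assume $r_0<1$.

Put $N=m+p+s$ and

$$\Theta_i(t)=t^{-(p+s)/2}h_i(\sqrt t\,K).$$

By (3.4), $\Theta_i$ is nonincreasing. It is either positive everywhere or identically zero, and we need only consider the first case. Up to the normalizing constant of the $\chi^2_m$ density, the expectation of the $i$th bracket in (3.7) is

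$$\int_0^\infty R^{N/2-1}e^{-R/2}\Big[\Theta_i(R)\,\mathcal G_i(cR)-\int_0^1\frac{1-r}{r^3}F_i(cRr)\,\Theta_i(R/\lambda)\,dr\Big]dR, \tag{4.3}$$

where $\lambda=1+\varepsilon R$ and $\varepsilon=\rho c(1-r)^2/(4n)$.

In the negative term, fix $r$ and substitute $t=R/\lambda\in(0,1/\varepsilon)$. Then $dR=\lambda^2dt$, and (3.6) gives $F_i(cRr)\le\lambda^{n/2}F_i(ctr)$. Moreover,

$$R-t=\frac{(\lambda-1)^2}{\varepsilon\lambda}\ge\frac{(\log\lambda)^2}\varepsilon .$$

With $a=(N+n+2)/2$, it follows that

$$R^{N/2-1}e^{-R/2}F_i(cRr)\,dR\le\exp\Big\{a\log\lambda-\frac{(\log\lambda)^2}{2\varepsilon}\Big\}\,t^{N/2-1}e^{-t/2}F_i(ctr)\,dt .$$

The exponential factor is at most $e^{\varepsilon a^2/2}$. By the second bound in (4.2), this is at most $e^{b(1-r)^2/4}$. Extending the range of $t$ to $(0,\infty)$, we find that (4.3) is at least

$$\int_0^\infty t^{N/2-1}e^{-t/2}\,\Theta_i(t)\,\big[\mathcal G_i(ct)-\mathcal B_i(ct)\big]\,dt. \tag{4.4}$$

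Let $\nu$ be the image of $t^{N/2-1}e^{-t/2}\Theta_i(t)\,dt$ under $C=ct$. This measure and all its moments are finite, since $h_i\le1$. For $T\sim\chi^2_{N+n}$, the covariance inequality gives

$$\frac{\int C^{n/2+1}d\nu}{\int C^{n/2}d\nu}=c\,\frac{E[T\Theta_i(T)]}{E\Theta_i(T)}\le c(N+n)\le p-2,$$

by the first bound in (4.2). Lemma 3.3 shows that (4.4) is positive. The minimaxity assertion follows from Lemma 2.1. □

**Remarks.** The prior and the class of symmetric bodies are invariant under rotations. The theorem therefore holds for any positive definite $\Gamma$, with $\delta=(I+\hat k\Gamma)^{-1}X$ and the $\gamma_j$ its eigenvalues. In a normal linear model of full column rank, with $\beta=1$, this is ridge regression. Its parameter is $c$ times the residual sum of squares, divided by the squared length of the least squares estimate. This is the rule of Hoerl, Kennard and Baldwin (1975) with a smaller constant.

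The permitted shrinkage is substantial. If $m\le2p$, the first bound in (4.2) is the smaller one. For example, take equal variances $\sigma_i^2=\tau^2$, $m=2p$, $\beta=1$ and the largest permitted $c$. As $p\to\infty$ we have $\hat r\to4$ in probability, and by (3.2) the mean squared error relative to $X$ tends to $17/25$. The Bayes rule with known $\tau^2$ attains $1/2$. For larger $m$, a sufficiently small cap $\beta$ again makes the first bound the only restriction.

The dimension condition cannot be weakened.

**Theorem 4.2.** *Let $p\le2$ and $m\ge3$. If $\delta(X,M)$ is ensemble minimax under $\|\delta-\theta\|^2/M$, then $\delta=X$ almost everywhere.*

**Proof.** Fix $\sigma^2=1$. Put $g=\delta-X$, $B=\mathrm{diag}\{\gamma_i/(\gamma_i+\tau^2)\}$ and

$$\psi_\tau(x)=\exp\Big\{-\sum_i\frac{x_i^2}{2(\tau^2+\gamma_i)}\Big\}.$$

Let $\omega$ be the product of Lebesgue measure and the finite measure $M^{-1}dP_M$. Conditioning on the data turns the risk inequality into $E[\|g+BX\|^2/M]\le E[\|BX\|^2/M]$. Hence

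$$\int\|g\|^2\psi_\tau\,d\omega\le2\int\|g\|\,\|Bx\|\,\psi_\tau\,d\omega<\infty. \tag{4.5}$$

As $\tau\to\infty$, we have $\psi_\tau\uparrow1$, and $\int\|Bx\|^2\psi_\tau\,d\omega=O(\tau^{p-2})$ stays bounded. The Cauchy–Schwarz inequality and monotone convergence give $g\in L^2(\omega)$. The functions $\|Bx\|\psi_\tau$ are bounded in $L^2(\omega)$ and tend to zero pointwise, hence weakly. Passing to the limit in (4.5) gives $g=0$. □

## 5. Shrinkage towards a Fitted Mean

### 5.1. General Theory

Keep the sampling model of Section 4, but let $\theta\sim N(\mu,\tau^2I)$, where $\mu$ is an unknown element of a given $s$-dimensional subspace $\mathcal M$. Let the columns of $O$ be an orthonormal basis of $\mathcal M^\perp$, chosen so that $\tilde\Gamma=O^T\Gamma O$ is diagonal. Put $Y=O^TX$ and

$$\delta=X-\hat k\,\Gamma O(I+\hat k\tilde\Gamma)^{-1}Y, \tag{5.1}$$

where $\hat k$ is as in (4.1) with $\|Y\|^2$ in place of $\|X\|^2$. This is the best linear unbiased predictor with $\hat k$ substituted for $\sigma^2/\tau^2$.

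**Theorem 5.1.** *Let $p-s\ge3$, $m\ge1$ and*

$$0<c\le\min\Big\{\frac{p-s-2}{m+2p-s+2},\ \frac{4\{(p-s)^2-4\}}{\rho\,(m+2p-s+4)^2}\Big\}.$$

*Then (5.1) satisfies (1.2) for every symmetric body $K$, all $\mu\in\mathcal M$ and all $\gamma_i,\sigma^2,\tau^2>0$. The inequality is strict unless $K$ contains the subspace $\Gamma\mathcal M^\perp$.*

**Proof.** Put $e=X-\theta$, $G=\Gamma O\tilde\Gamma^{-1}$ and $e_0=e-GO^Te$. Then $e_0$ is a nondegenerate centered normal vector in $\mathcal M$. It is uncorrelated with $O^Te$, and hence independent of $(Y,\theta,M)$. With $\vartheta=O^T\theta\sim N(0,\tau^2I)$,

$$\delta-\theta=G\big\{(I+\hat k\tilde\Gamma)^{-1}Y-\vartheta\big\}+e_0,\qquad X-\theta=G(Y-\vartheta)+e_0 .$$

After an invertible linear map, this is the problem treated in the proof of Theorem 4.1, with $p-s$ shrunken coordinates and $s$ additional ones. The eigenvalues of $\tilde\Gamma$ are at most $\max_j\gamma_j$, so the shrinkage fractions remain at most $\beta$. The assumption on $c$ is (4.2) with $(p,m)$ replaced by $(p-s,m+s)$. The shrunken axes span the range of $G$, which is $\Gamma\mathcal M^\perp$. This gives the condition for strictness. □

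### 5.2. Random Effects Models

Let $Y_{ij}=\theta_i+\epsilon_{ij}$ for $i=1,\dots,p$ and $j=1,\dots,J_i$, where the $\theta_i\sim N(\mu,\tau^2)$ and $\epsilon_{ij}\sim N(0,\sigma^2)$ are all independent. Let $X_i$ be the group means and $\bar X$ their unweighted average. Let $mM$ be the within-group sum of squares, with $m=\sum_i(J_i-1)$.

With $\gamma_i=1/J_i$, $\mathcal M=\mathrm{span}(\mathbf 1)$ and $\beta=1$, the estimator (5.1) becomes

$$\delta_i=\frac{J_iX_i+\hat k\hat\mu}{J_i+\hat k},\qquad \hat\mu=\frac{\sum_iJ_iX_i/(J_i+\hat k)}{\sum_iJ_i/(J_i+\hat k)},\qquad \hat k=\frac{c\,mM}{\sum_i(X_i-\bar X)^2}. \tag{5.2}$$

**Corollary 5.1.** *Let $p\ge4$, $m\ge1$ and*

$$c=\min\Big\{\frac{p-3}{m+2p+1},\ \frac{4(p-3)(p+1)}{(m+2p+3)^2}\Big\}.$$

*For any group sizes, the predictor (5.2) is minimax in the random effects model under every bowl-shaped loss of $(\delta-\theta)/\sqrt M$. For every symmetric body $K$, every $\mu$ and all $\sigma^2,\tau^2>0$, the set $\delta+\sqrt M\,K$ covers $\theta$ with probability at least that of $X+\sqrt M\,K$. The increase is strict, at every level, for the Scheffé, Tukey–Kramer and two-sided Dunnett sets and for the Bonferroni rectangle.*

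**Proof.** Apply Theorem 5.1 with $s=1$. The proof of Lemma 2.1 applies for each fixed $\mu$ and gives minimaxity. For each of the listed procedures, $K$ contains no line through the origin except possibly $\mathrm{span}(\mathbf 1)$. It therefore cannot contain the $(p-1)$-dimensional subspace $\Gamma\mathcal M^\perp$. □
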